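# Locating Errors in Faulty Formulas with Nearly Optimal Cost on Every Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many probes are needed to find the faults in a particular implementation of a read-once formula? We study this question in the model of Kannan and Tian, where the blueprint is known, its gates are identifiable and have bounded arity, and a faulty gate or input complements its value. Their algorithm needs either an auxiliary oracle or a promise that the implementation is balanced. We give a randomized algorithm that needs neither and never errs. On every implementation with $n$ inputs, its expected number of probes is within a factor $O(\log^3 n)$ of the optimum for an algorithm that is told all the gate faults and has only to find a uniformly random set of input faults. For arity $r$ and balance $\beta$, the same algorithm makes $O(n\log n+n\beta^{1-r})$ expected probes, improving the earlier $O(n\beta^{-r}\log n)$. We show that the exponent $r-1$ is optimal.

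**Key words and phrases:** fault diagnosis, read-once formulas, membership queries, instance optimality

## 1 INTRODUCTION

The study of formulas whose gates may complement their outputs goes back to von Neumann [13], who sought to compute in spite of such faults. Kannan and Tian [9] asked how to locate them. One is given a read-once formula, the *blueprint*, and blackbox access to an *implementation* in which an adversary has made some nodes faulty. A *probe* evaluates the implementation on one input.

Their main theorem locates all faults with $O(n2^r)$ probes and $O(nr2^r)$ calls to an oracle that finds inputs on which a restriction of the implementation is 0 and 1. Here $n$ is the number of variables, $r$ is the maximum arity, and the gates must be *identifiable* (see Section 2). They simulate the oracle by sampling when every gate of the implementation takes each value with probability at least $\beta$. For fixed $r$ and constant error probability, this costs $O(n\beta^{-r}\log n)$ probes.

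We ask for an algorithm that pays only what the implementation in front of it requires. Some care is needed, since an algorithm that happens to guess the implementation can confirm its guess with linearly many probes [9]. We therefore compare with an algorithm that is told which gates are faulty and must find a uniformly random set of faulty inputs. Let $Q(h)$ be its optimal cost when the gate faults are those of the implementation $h$. For identifiable gates of fixed maximum arity $r$, we prove the following.

- One algorithm, with no oracle and no promise, locates all faults of every implementation $h$ with $O(Q(h)\log^3 n)$ expected probes.
- The same algorithm makes $O(n\log n+n\beta^{1-r})$ expected probes. The second term is optimal up to a factor $O(\log(1/\beta))$.
- Size and balance do not determine the cost. There are implementations with the same balance and $\Theta(n)$ inputs for which $Q$ is $O(n)$ and $\Omega(n^2/\log^2 n)$, respectively.

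Our benchmark follows the notions of instance optimality up to a symmetry used by Afshani, Barbay, and Chan [1] and by Grossman, Komargodski, and Naor [7]. In another language, $Q(h)$ is the randomized query complexity of the Boolean hidden shift problem for $h$ [5]. The general bounds for that problem, which come from Servedio and Gortler [10], can be a factor of order $n$ apart. Read-once formulas can be learned in polynomial time when membership queries are supplemented by equivalence queries [2, 4] or, for many bases, by subcube identity queries [6]. Those queries supply the rare inputs whose discovery is the main cost in our setting.

The algorithm maintains a hypothesis and repairs it on each counterexample, in the spirit of References [2, 4]. The difficulty is to decide which unexplored parts of the formula should share a probe, without knowing how rare their deviations are. We divide the tree into heavy paths [11] and share probes among paths by proportional fairness, a principle used for scheduling jobs of unknown size by Im, Kulkarni, and Munagala [8]. We compute a fair distribution by the local search of Aziz et al. [3], and we separate simultaneous deviations by random thinning, as in Valiant and Vazirani [12]. The analysis charges the time spent on each path to the probes of an optimal algorithm.

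## 2 PRELIMINARIES

The blueprint $f$ is a read-once formula on $n\ge2$ variables with maximum arity $r$. A fault at a node, whether a gate or an input, complements its value. Let $\mathcal E(f)$ be the set of implementations obtained by making any set of nodes faulty.

As in Reference [9], a gate of arity $k$ is *identifiable* if the $2^{k+1}$ ways of complementing its inputs and output give distinct functions. AND and OR gates are examples. An identifiable gate has arity at least 2 and depends on all its inputs. **All gates in this article are identifiable.** Logarithms are to base 2, and asymptotic notation from here on hides only absolute constants.

Fix $h\in\mathcal E(f)$. Let $X(v)$ be the set of variables under a node $v$. An input *sensitizes* $v$ if complementing the value of $v$ would complement the output. This depends only on the variables outside $X(v)$. Every node takes both values and can be sensitized. A *witness* for a set $Y$ of variables is a pair of probes that differ only in $Y$ and receive different answers. The *balance* $\beta$ of $h$ is the least probability with which any gate takes either value on a uniform input.

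*Definition 2.1.* Consider randomized algorithms that know $h$, may probe $x\mapsto h(x\oplus s)$ for a uniformly random $s\in\{0,1\}^n$, and output $s$ with probability at least $2/3$. Let $Q(h)$ be the infimum of their expected numbers of probes.

The formulas $h(x\oplus s)$ are exactly the implementations with the same gate faults as $h$. Thus every bounded-error diagnosis algorithm makes at least $Q(h)$ probes on average over them.

**Theorem 2.2.** *There is a randomized algorithm that, given $f$ and blackbox access to any $h\in\mathcal E(f)$, outputs exactly the faulty nodes after an expected $O(r2^r\,Q(h)\log^3 n)$ probes. Its running time is $\mathrm{poly}(n,2^r)$ times its number of probes.*

In particular, the algorithm is within a factor $O(r2^r\log^3 n)$ of the worst-case optimum for every class of implementations that is closed under toggling input faults. Examples are $\mathcal E(f)$ itself and the implementations of any given balance.

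**Theorem 2.3.** *The same algorithm makes an expected $O(2^rn(\log n+\beta^{1-r}))$ probes, without being told $\beta$.*

**Theorem 2.4.**

*(a) Every implementation has $Q(h)=\Omega(n+1/\beta)$.*

*(b) For all $r\ge2$, $w\ge3$, and $M\ge1$, there is an implementation with maximum arity $r$, $n=\Theta(rwM)$, $\beta=2^{-w}$, and $Q(h)=\Omega(M\beta^{1-r})$.*

*(c) For all $w\ge3$, there is an implementation with binary gates, $n=w2^w$, $\beta=2^{-w}$, and $Q(h)=O(n)$.*

Taking $r=2$ and $M=2^w$ in (b), and comparing with (c), gives the separation stated in the introduction. On the formulas of (c), Theorem 2.2 gives $O(n\log^3n)$ probes, whereas the bound of Reference [9] is $O(n^3/\log n)$.

Section 3 presents the algorithm and proves Theorem 2.3. Section 4 studies the benchmark and proves Theorem 2.4. Section 5 compares the two and proves Theorem 2.2.

## 3 DIAGNOSIS WITHOUT AN ORACLE

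### 3.1 Learning from Counterexamples

The algorithm maintains a growing set of *live* variables and an assignment $z$ to the remaining, *dead*, variables. A node is live if it has a live variable under it. A gate is *complete* if all its children are live. For a live gate $g$, let $D_g$ be the set of variables under its dead children.

Complementing the value of a non-root node, and compensating at its parent, does not change the function $h$. We fix such a *polarity* for each node when it becomes live, and from then on its value is understood with that polarity. The value of a live leaf will be its variable.

An *entry* of a live gate $g$ is an assignment to its live children. For an assignment $y$ to $D_g$, let $T_g^y(a)$ be the value of $g$ at entry $a$ when $D_g$ is set to $y$. The *table* of $g$ is $T_g=T_g^z$. We maintain the following invariant:

> Every table is known and depends on every live child of its gate.

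The tables form a read-once formula $F$, the *hypothesis*. Its value $F(x)$ is that of $h$ after the dead variables of $x$ are replaced by $z$. Keeping dead variables at $z$, we can give any live node either value. We can also sensitize it and read its value from the answer. In particular, $2^r$ probes suffice to read $T_g^y$ for any $y$.

**Lemma 3.1.** *Given $x$ with $h(x)\ne F(x)$, we can make one more variable live, and preserve the invariant, with $O(2^r\log n)$ probes.*

*Proof.* Replace the sets $D_g$ in $x$ by $z$, one set at a time. The answer changes from $h(x)$ to $F(x)$, so binary search finds a gate $g$ whose replacement changes the answer. Then $T_g^x\ne T_g$.

A second binary search, between the restrictions of $z$ and $x$ to $D_g$, finds assignments $y,y'$ that differ in one variable $x_i$ and satisfy $T_g^y=T_g\ne T_g^{y'}$. Let $c$ be the child of $g$ above $x_i$. Every node on the path from $x_i$ to $c$ has different values under $y$ and $y'$. Make $x_i$ live, replace $z$ by $y$ on $D_g$, and give these nodes the polarity in which they equal $x_i$.

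The newly live gates have the identity as their table. The new table of $g$ is $T_g^y$ or $T_g^{y'}$ according to the value of $c$. It depends on $c$, and it depends on the other live children because the old table is a restriction of it. □

We call this a *repair*. To initialize, probe uniformly until two answers differ, which takes at most $1+1/\beta$ probes in expectation. Binary search then gives a witness for one variable. Make its path to the root live as above, reading the root's table from the two answers.

The algorithm proceeds in rounds. After each round, it repairs until $F$ agrees with every probe made so far. There are fewer than $n$ repairs in total. Since $F$ ignores dead variables, *a witness for $Y$ forces some variable of $Y$ to be live by the end of the round.*

**Lemma 3.2.** *When all gates are complete, the tables determine the faults.*

*Proof.* Let $\phi_v$ indicate a fault at $v$, and let $\epsilon_v$ indicate that we have complemented the polarity of $v$. If $f_g$ is the blueprint gate at $g$, with children $c_1,\dots,c_k$, then
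$$T_g(a)=\epsilon_g\oplus\phi_g\oplus f_g(a_1\oplus\epsilon_{c_1},\dots,a_k\oplus\epsilon_{c_k}).$$
Identifiability determines $\epsilon_g\oplus\phi_g$ and all the $\epsilon_{c_i}$. Since $\epsilon=0$ at the root and $\epsilon=\phi$ at the leaves, every $\phi_v$ follows. □

### 3.2 Sharing Probes among Paths

Choose for every gate a *heavy* child with the most variables under it. This partitions the gates into maximal chains, in which each gate after the first is the heavy child of its predecessor.

A gate is *binate* in a child if it copies that child under one setting of the other children and complements it under another. Faults and polarities do not affect this property, so it can be read from the blueprint. Cut each chain once, just below the first gate that is binate in the next gate of the chain, if there is one. The resulting pieces are *segments*. The lower piece of a cut chain is *free*, and all other segments are *bound*. We write a segment as $P=(g_1,\dots,g_L)$, with *top* $g_1$. It is *finished* when all its gates are complete.

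The *level* of a segment is the number of other segments met on the way from its top to the root. A non-heavy child has at most half the variables of its parent, so there are $O(\log n)$ levels. We finish them in increasing order.

Suppose all levels less than $\ell$ are finished. Their gates form a known formula whose inputs are live leaves and the live tops of the level-$\ell$ segments. A *pattern* is an assignment of values to these inputs (to the root, if $\ell=0$). We *realize* a pattern by setting live variables, with dead variables at $z$. A pattern *serves* the pair $(P,b)$ if it sensitizes the top of $P$ and gives it value $b$. For a distribution $\nu$ on patterns, let $\nu(P,b)$ be the probability of serving $(P,b)$.

**Lemma 3.3.** *For any set $\mathcal P$ of $m\ge1$ segments of level $\ell$, we can compute in time $\mathrm{poly}(n,2^r)$ a distribution $\nu$ such that $\nu(P,b)\ge 1/(4m)$ for all $P\in\mathcal P$ and $b$, and every pattern $\sigma$ satisfies*
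$$\sum_{P\in\mathcal P,\ b:\ \sigma\text{ serves }(P,b)}\frac1{\nu(P,b)}\le 8m.\tag{1}$$

*Proof.* Keep a list of $2m$ patterns. For each of the $2m$ pairs $e=(P,b)$, let $c_e$ count the listed patterns that serve $e$. Use the potential $\sum_e(1+\frac12+\dots+\frac1{c_e})$. The losses from deleting the individual patterns sum to at most $2m$, so some deletion loses at most 1.

If a pattern $\sigma$ has $\sum_{e\text{ served by }\sigma}1/(c_e+1)>2$, make that deletion and insert $\sigma$. The potential rises by more than 1, so there are $O(m\log(2m))$ exchanges. A pattern maximizing the sum can be found by dynamic programming: for each node and value, record the greatest weight served under that node when it is sensitized and has that value.

At the end, append for each pair one pattern that serves it. The uniform distribution on the resulting $4m$ patterns has $\nu(e)\ge(c_e+1)/(4m)$, which gives both claims. □

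### 3.3 The Algorithm

Let $P$ be an unfinished segment of the current level, with lowest live gate $g_d$. A *sample for $(P,b)$* is an assignment to $X(g_1)$ drawn as follows.

- Choose a *target* $g_k$. With probability $1/2$ it is $g_d$, and otherwise it is a uniformly random incomplete live gate of $P$. The *route* is $g_1,\dots,g_k$.
- For each $i<k$, choose uniformly a setting of the live children of $g_i$ other than $g_{i+1}$, among those under which $T_{g_i}$ depends on $g_{i+1}$.
- Requiring $g_1$ to have value $b$ now determines a required value for each gate of the route. Choose uniformly an entry of $T_{g_k}$ with the required value.
- Give the live children off the route their chosen values, with their dead variables at $z$. Set $D_{g_1},\dots,D_{g_k}$ uniformly at random.

The hypothesis gives $g_1$ the value $b$ on the sample. The sample *deviates* if the implementation gives $g_1$ the other value.

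Each level is handled in *epochs*. At the start of an epoch, let $\mathcal P$ be the set of unfinished segments of the level, let $m=|\mathcal P|$, and compute $\nu$ by Lemma 3.3. The epoch repeats the following round until at most $m/2$ of these segments are unfinished. There are $O(\log^2n)$ epochs in all.

1. **Main probe.** Draw $\sigma$ from $\nu$. For each unfinished $P\in\mathcal P$ with $(P,b)$ served by $\sigma$, independently draw a sample for $(P,b)$. Probe the realization of $\sigma$ with these samples substituted. If the answer contradicts $F$, do the following.
   - (i) By binary search over the substitutions, find a segment $P$ whose sample deviates. Probe with only that sample substituted, and call this input $u$.
   - (ii) By binary search between $u$ and the input with all dead variables reset to $z$, obtain a witness for one of the sets $D_g$ on the route.
   - (iii) For each index $j=d+2^i\le L$ with $i\ge0$, probe $u$ with $X(g_j)$ re-randomized.
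2. **Thinned probe.** Draw $J$ uniformly from $\{1,\dots,\lceil\log 2n\rceil\}$. Make a new main probe, omitting (i)–(iii), in which each sample is substituted independently with probability $2^{-J}$.
3. **Solo probe.** Choose an unfinished $P\in\mathcal P$ and a bit $b$ uniformly. Draw a sample for $(P,b)$ with target $g_d$. Independently keep each $D_{g_i}$ random with probability $2^{-J}$, and otherwise reset it to $z$. Probe with the top of $P$ sensitized.
4. **Plain probe.** Take any incomplete live gate $g$. Sensitize it, and probe with a uniform entry and a uniform assignment to $D_g$.

All four steps use the state at the start of the round, and the repairs follow. When all levels are finished, Lemma 3.2 gives the faults, so the output is always correct.

Steps (i)–(iii) cost $O(\log n)$ probes and lead to a repair. The total number of probes after initialization is therefore
$$O(\text{number of rounds}+2^rn\log n).\tag{2}$$
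The running time is as claimed in Theorem 2.2, since the record of probes has to be rescanned only after a repair.

**Theorem 3.4 (Restatement of Theorem 2.3).** *The algorithm makes an expected $O(2^rn(\log n+\beta^{1-r}))$ probes.*

*Proof.* The gate $g$ of the plain probe has at most $r-1$ dead children and depends on each of them. Some entry and some values of these children therefore make $g$ differ from its table. The plain probe finds this combination with probability at least $2^{-r}\beta^{r-1}$, and a repair follows. So the expected number of rounds is at most $2^rn\beta^{1-r}$. Apply (2) and add the cost of initialization. □

## 4 LOWER BOUNDS FOR DIAGNOSIS

We first put a nearly optimal algorithm for the benchmark into a convenient form.

**Lemma 4.1.** *We have $Q(h)\ge n/15$. Moreover, there is an algorithm that knows $h$, probes $h(x\oplus s)$ for uniform $s$, makes $W=O(Q(h))$ probes in expectation, and halts only after obtaining a witness for every single variable.*

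*Proof.* An algorithm as in Definition 2.1 with expected cost $q$ is correct within $3q$ probes with probability at least $1/3$. For fixed coins, it has at most $2^{3q}$ possible outputs within that many probes. Thus $2^{3q}\ge2^n/3$, which gives $q\ge n/15$.

Take such an algorithm with $q\le2Q(h)$, and fix a witness in $h$ for each variable. In a *trial*, run the algorithm with its probes translated by a fresh uniform string, obtaining a guess for $s$. Then probe the $n$ fixed pairs, translated by the guess. Halt if all are witnesses. Given $s$, the trials are independent, have expected cost at most $2Q(h)+2n$, and halt with probability at least $2/3$. Hence $W\le3(Q(h)+n)$. □

We call an execution of this algorithm the *reference run*. Let $x^1,x^2,\dots$ be the inputs that reach $h$, that is, its probes translated by $s$.

Let $Y$ be a nonempty set of variables. Fix $x$ outside $Y$ and let $Y$ be uniform. This defines a *majority answer* of $h$, with ties broken toward 0. Let $\lambda_Y(x)\le1/2$ be the probability of the other, *minority*, answer. Let $V_Y(x)=\lambda_Y(x)(1-\lambda_Y(x))$ be the variance of the answer. Thus $\lambda_Y\le2V_Y$.

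*Definition 4.2.* The set $Y$ is *fresh at time $t$* if the reference run makes a $t$th probe, all earlier probes received their majority answers for $Y$, and $\sum_{t'<t}\lambda_Y(x^{t'})\le1/2$. The *$Y$-history at time $t$* consists of the coins of the run, the bits of $s$ outside $Y$, and the first $t-1$ answers.

The $Y$-history determines $x^1,\dots,x^t$ outside $Y$. It also determines whether $Y$, or any superset of $Y$, is fresh at time $t$.

**Lemma 4.3.**

*(a) Given a $Y$-history at which $Y$ is fresh, $x^t$ takes each assignment on $Y$ with probability at most $2\cdot2^{-|Y|}$.*

*(b) The sum $\Lambda$ of $\lambda_Y(x^t)$ over the times at which $Y$ is fresh satisfies $\Lambda\le1$ and $\mathbb E\Lambda\ge1/4$.*

*Proof.* (a) Given the history, the restriction of $s$ to $Y$ is uniform among the strings consistent with the answers. The majority answer at time $t'$ excludes a $\lambda_Y(x^{t'})$ fraction of all strings. At least half therefore remain.

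(b) The fresh times form an initial interval. The last term of $\Lambda$ is at most $1/2$, as is the sum of the others.

The run obtains a witness for $Y$, so some probe receives a minority answer. Consequently, either the probe at the last fresh time receives a minority answer or $\Lambda>1/2$. The first event has probability at most $2\mathbb E\Lambda$ by (a). So does the second, by Markov's inequality. Hence $1\le4\mathbb E\Lambda$. □

**Theorem 4.4 (Restatement of Theorem 2.4).** *Every implementation has $Q(h)=\Omega(n+1/\beta)$, and implementations as in parts (b) and (c) of Theorem 2.4 exist.*

*Proof.* (a) If $g$ is a gate attaining the balance, then $\lambda_{X(g)}\le\beta$ everywhere. Lemma 4.3(b) gives $W\ge1/(4\beta)$. Now apply Lemma 4.1.

(b) The gate $y_0\vee(y_1\wedge\dots\wedge y_{r-1})$ is identifiable. Its number of ones reveals whether the output is complemented, and its direction of monotonicity in each input then reveals the rest.

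For $1\le k\le M$, let $B_k$ be such a gate. Its input $y_0$ is a variable $a_k$, and each other input is a conjunction of $w$ new variables, built from binary gates. Put
$$c_k=B_k\wedge(a'_k\vee c_{k+1}),$$
where $a'_k$ and $c_{M+1}$ are new variables, and let $h=c_1$. Each $B_k$ is 1 with probability in $[1/2,3/4]$, and each $c_k$ with probability in $[1/4,3/4]$. It follows that $\beta=2^{-w}$.

Let $Y_k$ be the variables of the conjunctions under $B_k$, and put $\varepsilon=\beta^{r-1}$. Then $\lambda_{Y_k}=\varepsilon$ if $B_k$ is sensitized and $a_k=0$, and $\lambda_{Y_k}=0$ otherwise. By Lemma 4.3(b), the expected number of times at which $Y_k$ is fresh and these two conditions hold is at least $1/(4\varepsilon)$. At each such time, $B_k=0$ with probability at least $1-2\varepsilon\ge1/2$, by Lemma 4.3(a).

On any input, at most one $B_k$ is both sensitized and 0, because $B_k=0$ masks all later ones. Thus $W\ge M/(8\varepsilon)$.

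(c) Let $h$ be a disjunction of $2^w$ conjunctions of $w$ variables each, built from binary gates. It is 0 with probability at least $1/4$, and its balance is $2^{-w}$.

To find $s$, first sample a probe with answer 0. This supplies a falsifying setting for every conjunction. For each $y\in\{0,1\}^w$, set all unsolved conjunctions to $y$ and the solved ones to their falsifying settings. While the answer is 1, binary search finds a conjunction satisfied by $y$, which determines its part of $s$ and solves it. The total expected cost is $O(2^w+w2^w)=O(n)$. □

## 5 NEAR-OPTIMALITY OF THE ALGORITHM

Fix an epoch and condition on everything before it, so that $\mathcal P$, $m$, and $\nu$ are fixed. The reference run is a separate experiment, used only in the analysis.

### 5.1 Good and Bad Rounds

Let $P\in\mathcal P$ be unfinished, with lowest live gate $g_d$. For $i<d$, an entry of $g_i$ is *relevant* if complementing $g_{i+1}$ in that entry changes the value of the table. Every entry of $g_d$ is relevant. An assignment $y$ to $D_g$ *disturbs* $g$ if $T_g^y$ differs from $T_g$ at a relevant entry.

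The segment $P$ is *noisy* if the probabilities that uniform assignments disturb $g_1,\dots,g_d$ sum to more than $1/2$. A pattern is *loud* if the deviation probabilities of the samples it calls for in Step 1 sum to more than $1/2$.

A round is *bad* for $P$ if $P$ is noisy, or if for some $b$ the loud patterns contribute more than half of $\nu(P,b)$. Otherwise it is *good* for $P$. These notions depend on the state at the start of the round, and the algorithm need not recognize them.

**Lemma 5.1.** *Let $B$ be the number of unfinished segments for which a round is bad. The expected sum of $B/m$ over all rounds of all epochs is $O(2^rn\log n)$.*

*Proof.* Consider at most $n$ independent events whose probabilities sum to more than $1/2$, and retain each with probability $2^{-J}$. For one value of $J$, the expected number $\alpha$ of retained events that occur lies in $(1/4,1/2]$. Exactly one then occurs with probability at least $\alpha(1-\alpha)\ge1/8$. For random $J$, this happens with probability $\Omega(1/\log n)$.

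Suppose the solo probe chooses a noisy segment. With probability $\Omega(1/\log n)$, exactly one gate is disturbed. The value required of that gate is uniform. So, independently of the assignments to the sets $D_g$, the sample uses any given relevant entry there with probability at least $2^{-r-1}$. If it uses a changed entry, the sample deviates. With $B_1$ noisy segments, the solo probe thus contradicts $F$ with probability $\Omega(B_1/(2^rm\log n))$.

Let $\rho$ be the total probability of the loud patterns. If exactly one substituted sample deviates, the answer contradicts $F$. So the thinned probe contradicts $F$ with probability $\Omega(\rho/\log n)$. By (1), the number of pairs that get more than half their probability from loud patterns is at most
$$2\sum_{\sigma\text{ loud}}\nu(\sigma)\sum_{e\text{ served by }\sigma}\frac1{\nu(e)}\le16m\rho.$$
Hence $B\le B_1+16m\rho$, and the round causes a repair with probability $\Omega(B/(2^rm\log n))$. There are fewer than $n$ repairs. □

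### 5.2 Pricing the Reference Run

We charge an input $x$ a *price* $p_P(x)$ for each $P\in\mathcal P$. It is 0 if $x$ does not sensitize the top of $P$. If $x$ sensitizes the top and gives it value $b$, then
$$p_P(x)=\begin{cases}1/\nu(P,b)&\text{if $P$ is bound,}\\ \max_{b'}1/\nu(P,b')&\text{if $P$ is free.}\end{cases}$$
Nonzero prices lie in $[1,4m]$.

In a bound segment, the value of a sensitized gate determines the value of the top, because no gate is binate in its successor. So in either kind of segment, all inputs that sensitize a gate $g$ and give it value $c$ have the same price. We denote it by $p(g,c)$. Let
$$C_P=\mathbb E\sum_t p_P(x^t)$$
be the expected total price of the reference run.

**Lemma 5.2.** $\sum_{P\in\mathcal P}C_P\le16mW$.

*Proof.* An input $x$ induces a pattern $\sigma$. Suppose $\sigma$ serves $(P,b)$ with $P$ free. The parent $g$ of the top of $P$ is binate in that top. We can therefore complement the top and reset the other children of $g$ so that $g$ keeps its value and still depends on the top.

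All children of $g$ are inputs of the pattern, and different free segments have different parents. We can thus make these changes simultaneously. The resulting pattern $\sigma'$ serves $(P,1-b)$ for every free $(P,b)$ served by $\sigma$. Applying (1) to $\sigma$ and $\sigma'$ gives $\sum_Pp_P(x)\le16m$. Sum over the reference run. □

The next lemma shows that, in good rounds, the algorithm tests an entry at a rate inversely proportional to its price.

**Lemma 5.3.** *Consider a good round for $P$, with $I$ incomplete live gates in $P$. Let $g$ be one of them and let $a$ be an entry of $g$. Put $\omega(a)=1$ if $a$ is relevant and $\omega(a)=1/I$ otherwise. There is an event $E(g,a)$ of probability at least*
$$\frac{\omega(a)}{2^{r+4}\,p(g,T_g(a))},$$
*independent of the assignment $y$ that the main probe draws for $D_g$, with the following properties.*

*(a) The events for different entries of $g$ are disjoint.*

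*(b) If $E(g,a)$ occurs and $T_g^y(a)\ne T_g(a)$, then $g$ gains a live child.*

*(c) If in addition $g=g_d$ and re-randomizing $X(g_j)$ in Step (iii) changes the value of $g$, then $g_j$ becomes live.*

*Proof.* We may imagine that the target, the settings on the route, and the assignments to the sets $D_{g_i}$ are drawn before the pattern. Let $E(g,a)$ be the conjunction of the following events. Each probability is conditional on the preceding ones.

1. The target is $g_d$ if $a$ is relevant, and $g$ otherwise. This has probability at least $\omega(a)/2$.
2. The pattern is not loud and serves $(P,b)$, where $b$ is the unique bit that, given the settings above $g$, requires the value $T_g(a)$ at $g$. Since $\nu(P,b)\ge1/p(g,T_g(a))$ and the round is good, this has probability at least $1/(2p(g,T_g(a)))$.
3. The sample uses entry $a$ at $g$. This has probability at least $2^{-r}$.
4. No other gate of the route is disturbed. This has probability at least $1/2$, since $P$ is not noisy.
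5. No other segment's sample deviates. This has probability at least $1/2$, since the pattern is not loud.

None of these involves $y$, and the third gives (a).

On this event, every gate of the route other than $g$ is read only at relevant entries, where it agrees with its table. So $g$ receives entry $a$, and any change in its value reaches the top. If $T_g^y(a)\ne T_g(a)$, the main probe contradicts $F$, and Step (i) must select $P$. In Step (ii), only the assignment to $D_g$ affects the answer, so we obtain a witness for $D_g$. Under the condition in (c), Step (iii) gives a witness for $X(g_j)$. □

We now bound the good rounds of one segment $P=(g_1,\dots,g_L)$ in two parts. We count only rounds of the present epoch in which $P$ is unfinished. Other rounds can only make more variables live.

### 5.3 Reaching the End of a Segment

**Lemma 5.4.** *The expected number of good rounds for $P$ before $g_L$ is live is $O(r2^r(C_P+mL)\log n)$.*

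*Proof.* For $k<L$, a *$k$-block* is the set of variables under some collection of children of $g_k$ that includes $g_{k+1}$.

Let $Z$ be a $k$-block, let $\emptyset\ne Y\subseteq Z$, and let $a$ assign values to the remaining children of $g_k$. With $a$ fixed and $Z$ uniform, let $\pi(a)\ge1$ be the mean of $p(g_k,c)$, where $c$ is the value of $g_k$. Let $v_Y(a)$ be the variance of $g_k$ over $Y$, averaged over $Z\setminus Y$. Define
$$R(Z,Y)=\max_a\frac{v_Y(a)}{\pi(a)}.$$
By the law of total variance, $R(Z,Y)$ does not decrease when $Y$ grows.

Call a finite measure $\mu$ on inputs *$Z$-uniform* if re-randomizing $Z$ leaves it unchanged. For such a measure,
$$\int V_Y\,d\mu\le R(Z,Y)\int p_P\,d\mu.\tag{3}$$
To see this, fix the variables outside $Z$. If $g_k$ is not sensitized, then $V_Y=0$. Otherwise the averages of $V_Y$ and $p_P$ are $v_Y(a)$ and $\pi(a)$ for some $a$.

*The rate of progress.* Put $\kappa=2^{-r-5}$. In a good round with $d<L$, the set $Z=D_{g_d}$ is a $d$-block. We claim that, for every $j=d+2^i\le L$,
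$$\Pr[g_d\text{ gains a live child}]\ge\kappa R(Z,Z),\qquad\Pr[g_j\text{ becomes live}]\ge\kappa R(Z,X(g_j)).\tag{4}$$
In each case, apply Lemma 5.3 to an entry $a$ attaining the maximum in $R$. As $P$ is not noisy, $g_d$ agrees with its table at $a$ with probability at least $1/2$. Thus $p(g_d,T_{g_d}(a))\le2\pi(a)$, and $E(g_d,a)$ has probability at least $\kappa/\pi(a)$.

The probability that $g_d$ differs from its table at $a$ is at least the variance $v_Z(a)$. This proves the first inequality. For the second, the values of $g_d$ before and after re-randomizing $X(g_j)$ differ with probability $2v_{X(g_j)}(a)$. By symmetry, in half of these cases it is the first value that differs from the table.

*Phases of the reference run.* For each $k<L$, choose a $k$-block $Y_k$ minimizing $R(Y_k,Y_k)$. Since $X(g_{k+1})\subseteq Y_k\subseteq X(g_k)$, these sets are nested. A time $t$ has *phase $j$* if $j$ is the least index for which $Y_j$ is fresh at $t$. By nesting, this event is determined by the $Y_j$-history.

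Let $\mu_j(x)$ be the expected number of times $t$ of phase $j$ at which $x^t$, with $Y_j$ re-randomized, equals $x$. The measure $\mu_j$ is $Y_j$-uniform. Put $A_j=\int p_P\,d\mu_j$. We claim that
$$\sum_{j<L}A_j\le C_P+4mL,\qquad\qquad\sum_{j\le k}\int V_{Y_k}\,d\mu_j\ge\frac1{16}\quad\text{for every }k<L.\tag{5}$$

For the first inequality, condition on a $Y_j$-history of phase $j$, and write $\lambda=\lambda_{Y_j}(x^t)$. The history determines whether the top of $P$ is sensitized. If it is not, the price is 0. If it is, the price is a function of the answer. The minority answer has probability $\lambda$ after re-randomization, and probability between 0 and $2\lambda$ before it, by Lemma 4.3(a). So re-randomization changes the mean price by at most $4m\lambda$. By Lemma 4.3(b), these changes total at most $4m$ for each $j$. The phases are disjoint, which proves the inequality.

For the second inequality, every time at which $Y_k$ is fresh has phase at most $k$. Lemma 4.3(b), followed by Lemma 4.3(a) for each $Y_j$, gives
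$$\frac14\le\sum_{j\le k}\mathbb E\sum_{t\text{ of phase }j}\lambda_{Y_k}(x^t)\le2\sum_{j\le k}\int\lambda_{Y_k}\,d\mu_j\le4\sum_{j\le k}\int V_{Y_k}\,d\mu_j.$$

For $j\le k$, put $e_{jk}=A_j^{-1}\int V_{Y_k}\,d\mu_j$. If $A_j=0$, the integral vanishes by (3), and we put $e_{jk}=0$. Thus $\sum_{j\le k}A_je_{jk}\ge1/16$.

*Comparing the two runs.* Call a good round a *success for $k$* in either of two cases:

- $d=k$, and $g_k$ gains a live child;
- $d<k$, and $g_{d+2^i}$ becomes live, where $2^i$ is the largest power of two not exceeding $k-d$.

A success of the second kind more than halves $k-d$. Hence $g_{k+1}$ is live after at most $N=\lceil r+\log n\rceil$ successes for $k$.

If $j\le d=k$ or $j<d<k$, a good round is a success for $k$ with probability at least $\kappa e_{jk}$. To prove this, let $Z=D_{g_d}$ and use (4). When $d=k$, the choice of $Y_k$ and (3) give
$$R(Z,Z)\ge R(Y_k,Y_k)\ge e_{jk},$$
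because $\mu_j$ is $Y_k$-uniform. When $j<d<k$, we have $Y_k\subseteq X(g_{d+2^i})\subseteq Z\subseteq Y_j$. So $\mu_j$ is $Z$-uniform, and
$$R(Z,X(g_{d+2^i}))\ge R(Z,Y_k)\ge e_{jk}.$$

Divide the good rounds into consecutive windows $U_1,U_1',\dots,U_{L-1},U_{L-1}'$, where $U_j$ and $U'_j$ each have $\lceil256NA_j/\kappa\rceil$ rounds. *Deadline $k$* is met if $g_{k+1}$ is live, or the epoch is over, by the end of $U_k$.

Suppose the deadlines before $k$ are met. Then $d>j$ throughout $U'_j$ for $j<k$, and $d\ge k$ throughout $U_k$. As long as $g_{k+1}$ is dead, each round of $U'_j$ is therefore a success for $k$ with conditional probability at least $\kappa e_{jk}$. Each round of $U_k$ is a success with conditional probability at least $\kappa e_{kk}$. These lower bounds sum to at least
$$256N\sum_{j\le k}A_je_{jk}\ge16N.$$

By convention, count every round as a success once an earlier deadline has been missed, $g_{k+1}$ is live, or the epoch is over. The number of successes then dominates a sum of independent Bernoulli variables with mean at least $16N$. By the Chernoff bound, the probability that $k$ is the first missed deadline is at most $\exp(-2N)\le n^{-2}$.

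All deadlines are thus met with probability at least $1/2$. The argument applies from any starting state, so the expected number of good rounds is at most twice the total length of the windows. By (5), this is $O(r2^r(C_P+mL)\log n)$. □

### 5.4 Finishing a Segment

**Lemma 5.5.** *Once $g_L$ is live, the expected number of further good rounds for $P$ is $O(r2^r(C_P+mL)\log n)$.*

*Proof.* For a gate $g$ of $P$, let $C_g$ be the expected total price of the reference probes at which $g$ is the lowest sensitized gate of $P$. Then $\sum_gC_g=C_P$.

Consider a good round with $I$ incomplete gates. At least half of them have $C_g\le2C_P/I$. Fix such a gate $g$. For an entry $a$, write $p_a=p(g,T_g(a))$ and $q(a)=\Pr_y[T_g^y(a)\ne T_g(a)]$, with $y$ uniform. We claim that
$$\sum_a\frac{q(a)\,\omega(a)}{p_a}\ge\frac1{16(C_P+mL)}.\tag{6}$$

If $\Pr_y[T_g^y\ne T_g]>1/4$, then $\sum_aq(a)>1/4$. The claim follows from $\omega(a)\ge1/L$ and $p_a\le4m$.

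Otherwise, let $n_a$ be the expected number of times $t$ at which $D_g$ is fresh, $x^t$ sensitizes $g$, and the currently live children of $g$ take the values $a$ on $x^t$. These conditions are determined by the $D_g$-history. At such a time, $\lambda_{D_g}(x^t)\le q(a)$. When $g$ is not sensitized, $\lambda_{D_g}=0$. So Lemma 4.3(b) gives
$$\sum_an_aq(a)\ge\frac14.$$

By Lemma 4.3(a), at each time counted in $n_a$, the restriction $y$ of $x^t$ to $D_g$ satisfies $T_g^y=T_g$ with probability at least $1/2$. In that case the price of $x^t$ is $p_a$. If moreover $a$ is not relevant, the next gate of $P$ is not sensitized, so this price counts toward $C_g$.

Thus $n_ap_a\le2C_P$ for all $a$, and $n_ap_a\le2C_g\le4C_P/I$ when $a$ is not relevant. In both cases $\omega(a)/p_a\ge n_a/(4C_P)$, and (6) follows.

By Lemma 5.3 and (6), each of at least $I/2$ gates gains a live child with probability at least $2^{-r-8}/(C_P+mL)$. Let $\Phi$ be the number of dead children of gates of $P$. It never increases, and $\Phi\le\min(rI,n)$. In a good round, its expected decrease is at least $\delta\Phi$, where
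$$\delta=\frac1{r2^{r+9}(C_P+mL)}.$$
The probability that $P$ is still unfinished after $t$ good rounds is therefore at most $n(1-\delta)^t$. Summing the minimum of this bound and 1 over $t$ gives $O(\delta^{-1}\log n)$. □

### 5.5 The Total Cost

**Theorem 5.6 (Restatement of Theorem 2.2).** *On every $h\in\mathcal E(f)$, the algorithm locates all faults with an expected $O(r2^rQ(h)\log^3n)$ probes.*

*Proof.* In every round of an epoch, more than $m/2$ segments are unfinished, and the round is either good or bad for each of them. Hence
$$\text{number of rounds in the epoch}\le\frac2m\sum_{P\in\mathcal P}(\text{number of good rounds for }P)+2\sum_{\text{rounds}}\frac Bm.$$
The lengths of the segments sum to at most $n$. By Lemmas 5.2, 5.4, and 5.5, the first term has expectation
$$O\!\left(\frac{r2^r\log n}{m}\,(16mW+mn)\right)=O(r2^r(W+n)\log n).$$
There are $O(\log^2n)$ epochs. By Lemma 5.1, the second terms contribute $O(2^rn\log n)$ over all of them.

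Initialization costs $O(1/\beta+\log n)$ expected probes. Finally, $W$, $n$, and $1/\beta$ are all $O(Q(h))$, by Lemma 4.1 and Theorem 4.4. The result follows from (2). □

## 6 CONCLUSIONS AND OPEN PROBLEMS

For identifiable gates of bounded arity, one algorithm diagnoses every implementation at a cost within $O(\log^3n)$ of the average cost forced by unknown input faults alone. In this sense, advance knowledge of all the gate faults saves at most a polylogarithmic factor.

We do not know whether the factor must grow with $n$. Its three logarithms come from the levels, the epochs, and the work within a segment. It would also be interesting to remove the exponential dependence on arity for particular bases, such as threshold gates. A promise that there are few faults is not closed under toggling input faults, so our optimality statement does not cover algorithms that exploit such a promise. Finally, Lemma 4.3 and the sharing of probes may be useful for stochastic faults, where a single disagreement no longer certifies a repair.
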